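\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\self}{\mathrm{self}}

\title{\textbf{Nearly Instance-Optimal $\phi$-Regret via Packing Norms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the expert problem, the $\phi$-regret compares a learner with the result of applying a stochastic matrix $\phi$ to its own decisions. With $d$ experts and $T\geq d$ rounds, existing instance-adaptive bounds have the form $\tilde O(\sqrt{c_\phi T})$, where $c_\phi$ counts the rows in which $\phi$ departs from the identity or from a constant rule. We introduce a packing norm $\kappa_0(\phi)$ and give, for every fixed $\delta\in(0,1]$, an efficient algorithm whose regret against all $\phi$ simultaneously is
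\[
\tilde O\left(\min\left\{\sqrt{c_\phi},\ \sqrt{\rank(\phi)},\ d^{\delta}\kappa_0(\phi)\right\}\cdot\sqrt T\right).
\]
The gain can be polynomial: there are full-rank rules with $c_\phi=d$ and $\kappa_0(\phi)<3$.

Two lower bounds accompany this result. First, for \emph{every} $\phi$ and all $T\geq\mathrm{poly}(d)$, competing with the relabeled and partially applied copies of $\phi$ costs $\Omega(\kappa_0(\phi)\sqrt T)$. One algorithm is therefore minimax optimal, up to $d^{o(1)}$, on all classes closed under these two operations. Second, the overhead of our algorithm is necessary. In particular, the smallest factor that can multiply $\kappa_0(\phi)\sqrt T$ in a valid regret bound is $\exp(\Theta(\sqrt{\log d\log\log d}))$.

The algorithm keeps a budget for the regret between each pair of experts and enforces it with a barrier potential. It raises budgets only on dense rectangles found in its own stationary flow.
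\end{abstract}

\section{Introduction}

This paper concerns \emph{Learning from Expert Advice} (LEA) with $d\geq2$ experts, in the version where the learner plays distributions. Round $t$ has three steps.
\begin{enumerate}
\item The learner announces $p_t$ in the probability simplex $\Delta(d)$.
\item Knowing $p_t$, the adversary reveals a loss vector $l_t\in[-1,1]^d$, and the learner pays $\langle p_t,l_t\rangle$.
\item The adversary may stop the game. We write $T$ for the number of rounds played.
\end{enumerate}
Let $\calS(d)$ be the set of $d$-by-$d$ right stochastic matrices. An \emph{action modification rule} $\phi\in\calS(d)$ acts by $\phi(p)=\phi^\top p$, and the associated \emph{$\phi$-regret} \citep{gj03} is
\[
\reg_T(\phi):=\sum_{t=1}^T\langle p_t-\phi(p_t),l_t\rangle .
\]
Maximizing over constant rules, over rules that change one expert, or over all rules gives the external, internal and swap regret. Two works bound $\reg_T(\phi)$ for all $\phi$ at once. Let $d^\unif_\phi$ be the largest number of identical rows of $\phi$, let $d^\self_\phi$ be the number of $i$ with $\phi_{i,i}=1$, and put $c_\phi:=\min\{d-d^\unif_\phi+1,\,d-d^\self_\phi\}$.
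\begin{itemize}
\item \citet[Theorem~1]{lsz25} proved $\reg_T(\phi)=O\big(\sqrt{c_\phi(T+d)}\,(\log d)^{3/2}\big)$.
\item \citet{hllz25} improved this to $O(\sqrt{c_\phi T\log d})$, and replaced $c_\phi$ on randomized rules by its convex extension from deterministic ones. To our knowledge this is the best published bound.
\end{itemize}
The rate $\sqrt{c_\phi T}$ describes the hardest rules with a given value of $c_\phi$. We ask for the right rate for each individual rule, in the regime $T\gg d$ of \citet{lsz25}.

\paragraph{Main result} Our answer counts how many separate transfers of mass a rule performs.

\begin{definition}[Packing norm]\label{def:kappa}
For $\delta\in[0,1]$ and $S,U\subset[1:d]$, the density of $\phi$ on $(S,U)$ is
\[
\rho_\delta(\phi;S,U):=\frac{\sum_{i\in S,\,j\in U,\,i\neq j}\phi_{i,j}}{\max\{|S|,\,d^{-\delta}|U|\}},
\]
taken to be $0$ if a set is empty. The packing norm is $\kappa_\delta(\phi):=\max\sqrt{\sum_k\rho_\delta(\phi;S_k,U_k)^2}$, where the maximum is over all families of pairwise disjoint sets $S_1,U_1,S_2,U_2,\ldots$.
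\end{definition}

\begin{definition}[Sub-rule]\label{def:sub}
We write $\phi'\preceq\phi$ if some permutation $\pi$ satisfies $\phi'_{i,j}\leq\phi_{\pi(i),\pi(j)}$ for all $i\neq j$. A class $\Phi\subset\calS(d)$ is \emph{hereditary} if $\phi'\preceq\phi\in\Phi$ implies $\phi'\in\Phi$.
\end{definition}

Thus a sub-rule is obtained by renaming the experts and moving less mass. The basic quantity is $\kappa_0$, and $\kappa_\delta$ is a relaxation of it. For every $\delta\in(0,1]$, Algorithm~\ref{alg:main} guarantees
\[
\reg_T(\phi)\leq(2\log d)^{O(1/\delta)}\,\kappa_\delta(\phi)\sqrt{T+d},
\qquad\text{where}\quad
\kappa_\delta(\phi)\leq\min\left\{\sqrt{c_\phi},\sqrt{\rank(\phi)},d^\delta\kappa_0(\phi)\right\}.
\]
For fixed $\delta$, this is never worse than the earlier bounds up to logarithmic factors, and it can be better by a factor $\tilde\Omega(d^{1/2-\delta})$.

For long horizons, we also show that every algorithm suffers $\Omega(\kappa_0(\phi)\sqrt T)$ against some sub-rule of any given $\phi$. This determines the minimax regret of every hereditary class up to $d^{o(1)}$. Our logarithmic factor is larger than that of \citet{hllz25}, and we prove that it has to be: for small $\delta$, the exponent $\Theta(1/\delta)$ is optimal.

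\paragraph{Techniques} The algorithm maintains a matrix of budgets that dominates the matrix of pairwise regrets. Every unit of budget is eventually charged to the comparator, so budgets start small and are raised only when the next round would be unstable. We show that instability always comes with a rectangle $S\times U$ on which extra budget is very effective. Multiplicative weights keep these rectangles from overlapping much, and their total cost is then controlled by $\kappa_\delta(\phi)$. The algorithm never computes a packing norm.

\subsection{Related Work}

\paragraph{$\Phi$-regret} Playing a stationary distribution derived from a potential of the pairwise regrets is classical \citep{fv99,hm00,cl03}, as are the reductions of \citet{bm07} and \citet{ggm08}. We use this principle unchanged. For adaptivity to $\phi$, \citet{lsz25} use Haar wavelet features. \citet{hllz25} use a prior on deterministic rules, and obtain their $c_\phi$-dependent bound for randomized rules by averaging. Appendix~\ref{app:discussion} shows that averaging can lose a factor of $d^{1/4}$ even when each deterministic rule is given its own packing norm. Recent work on linear swap regret \citep{affls26} treats general convex decision sets, with guarantees for the whole class of deviations.

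\paragraph{Lower bounds} Swap regret lower bounds are due to \citet{bm07} and \citet{ito20} for sampled actions, and to \citet{ddfg24} and \citet{pr24} for distributions. From the last two works we borrow the ideas of activating groups of experts in successive phases and of traversing a tree. \citet{hllz25} discuss the worst case over rules with a given $c_\phi$. Theorem~\ref{thm:lower} instead gives a separate bound for each rule.

\paragraph{Barriers and packings} Barrier regularizers were used for swap regret by \citet{afklls22}. Changing a learner's parameters in response to instability is reminiscent of the increasing learning rates of \citet{alns17}. We limit overlaps by multiplicative weights, as in packing algorithms \citep{gk07}, and remove them by sampling and alteration \citep{bkns12}. Searching threshold sets for a dense subgraph follows \citet{charikar00}.

\paragraph{Technical challenges} The stationary distribution may spread over many scales. A large flow from a few heavy experts to many light ones need not create a dense rectangle, and instability can grow along a chain of such flows. The parameter $\delta$ limits the length of such a chain to $1/\delta$, with a polylogarithmic loss per step. Theorem~\ref{thm:price} builds an adversary from exactly such a chain.

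\subsection{Notation}

We write $[a:b]=\{a,\ldots,b\}$ and $x_+=\max\{x,0\}$. The $i$-th coordinate vector is $e^{(i)}$, and $\log$ is the natural logarithm. An \emph{edge} is an ordered pair $(i,j)$ with $i\neq j$, and sums over pairs run over edges. For a quantity $x$ indexed by experts or by edges, $x(A)$ is its sum over the set $A$. The notation $\tilde O$ hides powers of $\log d$ that may depend on $\delta$, and nothing that depends on $T$.

\section{Technical Ingredients}\label{sec:ingredients}

Define the pairwise regrets $R_{i,j}:=\sum_tp_{t,i}(l_{t,i}-l_{t,j})$. Since the rows of $\phi$ sum to one,
\begin{equation}\label{eq:pairwise}
\reg_T(\phi)=\sum_{i\neq j}\phi_{i,j}R_{i,j}.
\end{equation}
An entrywise upper bound on $R$ therefore controls all rules at once. Our algorithm restarts in epochs of lengths $n=d,2d,4d,\ldots$. This section describes one epoch, with $R$ summed over that epoch only. The parameters are
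\begin{equation}\label{eq:params}
q:=1+\lceil\log_2d\rceil,\qquad\Gamma:=(10q)^{4/\delta},\qquad\lambda:=\Gamma^{-5},\qquad\eta:=\frac1{8q\Gamma\sqrt n}.
\end{equation}

\subsection{The Packing Norm}

We need two facts about Definition~\ref{def:kappa}. The first compares it with familiar quantities. Let $\mu(\phi):=\sum_j\max_{i\neq j}\phi_{i,j}$.

\begin{lemma}\label{lem:compare}
For all $\phi\in\calS(d)$ and $\delta\in[0,1]$:
\begin{enumerate}
\item[(a)] $\kappa_\delta$ is subadditive in the off-diagonal entries and monotone under $\preceq$, and $\kappa_0\leq\kappa_\delta\leq d^\delta\kappa_0$;
\item[(b)] $\kappa_\delta(\phi)^2\leq\mu(\phi)\leq\min\{\rank(\phi),\,d-d^\self_\phi\}\leq c_\phi$;
\item[(c)] $\kappa_0(\phi)^2\leq\sum_{i\neq j}\phi_{i,j}^2$.
\end{enumerate}
\end{lemma}

Since $\mu$ is convex, $\kappa_\delta^2$ is also at most the convex extension of $c_\phi$ used by \citet{hllz25}. The second fact allows limited overlap among the rectangles.

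\begin{lemma}\label{lem:round}
Let $(S_r,U_r)_r$ be a finite list of pairs of sets, and let $D\geq1$. If each expert lies in $S_r\cup U_r$ for at most $D$ indices $r$, then $\sum_r\rho_\delta(\phi;S_r,U_r)^2\leq256D\,\kappa_\delta(\phi)^2$.
\end{lemma}

\subsection{The Barrier Potential}

The state consists of a \emph{slack} $g_{i,j}>0$ for each edge and a \emph{weight} $w_i$ for each expert, all initially $1/d$. The slack is the budget of the edge minus $\eta R_{i,j}$. Weights never decrease. Define
\begin{equation}\label{eq:potential}
Z_i:=1+\sum_{j\neq i}\frac{g_{i,j}^{-q}}{w_j},\qquad
\psi_i:=w_iZ_i^{1/q^2},\qquad
\psi_{i,j}:=\psi_i\,\frac{g_{i,j}^{-q}}{w_jZ_i},\qquad
\Psi:=\sum_i\psi_i .
\end{equation}
We call $\Psi$ the potential. Note that $\psi_i\geq w_i\geq1/d$ and $\sum_j\psi_{i,j}\leq\psi_i$.

The candidate decision $p$ is the stationary distribution of the continuous-time Markov chain with rates $\psi_{i,j}/g_{i,j}$. Equivalently, $p$ is the fixed point of a stochastic matrix whose off-diagonal entries are proportional to these rates. Put
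\begin{equation}\label{eq:flow}
u_{i,j}:=\frac{p_i}{g_{i,j}},\qquad u_i:=\max_{j\neq i}u_{i,j},\qquad f_{i,j}:=\psi_{i,j}u_{i,j},\qquad V:=\sum_i\psi_iu_i^2 .
\end{equation}
Stationarity says that the \emph{flow} $f$ is a circulation: $\sum_if_{i,j}=\sum_kf_{j,k}$ for every $j$. As a result, playing $p$ changes $\Psi$ only at second order, by $O(\eta^2V)$.

\subsection{Repairs}

Before playing, the algorithm modifies its state until $V\leq\Gamma^2$. It uses two operations, each of which lowers $\Psi$.
\begin{itemize}
\item \emph{Column repair.} If some $j$ has $\sum_i\psi_{i,j}>4q^2\psi_j$, double $w_j$. This uses no budget.
\item \emph{Rectangle repair.} If no column repair applies and $V>\Gamma^2$, the oracle of Appendix~\ref{app:oracle} returns sets $S,U$ and numbers $b,\beta>0$. Add $b\beta$ to the slack of every edge in $S\times U$, and multiply $w_i$ by $1+\lambda$ for every $i\in S\cup U$.
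\end{itemize}
Raising the weights in a rectangle repair spends part of the potential gained from the new budget. It records which experts have been served. Since $w_i\leq\Psi$, no expert can be served too often.

\section{Main Result}\label{sec:main}

The pseudocode is Algorithm~\ref{alg:main} in Appendix~\ref{app:alg}. Let $\mathrm{FP}_d$ be the cost of one fixed-point computation. We count arithmetic operations and powers at unit cost.

\begin{theorem}[Main result]\label{thm:main}
Let $\delta\in(0,1]$ and $q=1+\lceil\log_2d\rceil$. For all $T\geq1$, all loss sequences and all $\phi\in\calS(d)$, Algorithm~\ref{alg:main} satisfies
\[
\reg_T(\phi)\leq(10q)^{24/\delta}\,\kappa_\delta(\phi)\sqrt{T+d}.
\]
It uses $O(d^2)$ memory. For $T\geq(10q)^{24/\delta}d$, its amortized time per round is $O(d^2+\mathrm{FP}_d)$.
\end{theorem}

For long horizons, the cost thus has the same order as in \citet{bm07}, \citet{lsz25} and \citet{hllz25}. Here are two rules on which the earlier bounds give only the swap regret rate $\tilde O(\sqrt{dT})$.
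\begin{itemize}
\item Send an arbitrary half of the experts to one target and the other half to another. This rule has rank two, so Theorem~\ref{thm:main} gives $\tilde O(\sqrt T)$. \citet[Remark~1]{lsz25} obtain this rate when the experts happen to be ordered compatibly with the split.
\item Take one step of the random walk on the incidence graph of a projective plane. This rule has full rank, yet $\kappa_0(\phi)<3$ (Appendix~\ref{app:discussion}). Theorem~\ref{thm:main} gives $\tilde O(d^\delta\sqrt T)$.
\end{itemize}

\paragraph{Proof sketch of Theorem~\ref{thm:main}} The potential starts below $3$, and the rounds of an epoch add at most $1$. All repairs together therefore remove at most $4$. Rectangle repair $r$ removes at least $\Gamma^{-3}\beta_r^2$, which bounds $\sum_r\beta_r^2$. The budget it adds costs the comparator at most $2\beta_r\rho_\delta(\phi;S_r,U_r)/\eta$. Each expert takes part in at most $2q/\lambda$ rectangle repairs, so Lemma~\ref{lem:round} bounds the sum of the squared densities. Cauchy--Schwarz combines the two estimates.

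\medskip
The next theorem shows that the packing norm is necessary for every rule. We state lower bounds for deterministic algorithms. They hold in expectation for randomized ones, since replacing $p_t$ by its mean preserves the expected regret on each fixed loss sequence.

\begin{theorem}[Lower bound for every rule]\label{thm:lower}
Let $\phi\in\calS(d)$ and $T\geq10^4d^8$. For every algorithm, there are a loss sequence and a rule $\phi'\preceq\phi$ such that $\reg_T(\phi')\geq\kappa_0(\phi)\sqrt T/240$.
\end{theorem}

In particular, at these horizons any guarantee $\reg_T(\phi)\leq F(\phi)\sqrt T$ with $F$ monotone under $\preceq$ must have $F\geq\kappa_0/240$ everywhere. It remains to ask whether the factor $(\log d)^{O(1/\delta)}$ is needed. Let $\delta_*:=\sqrt{\log\log d/\log d}$.

\begin{theorem}[The overhead is necessary]\label{thm:price}
Let $d$ exceed an absolute constant, let $\delta_*\leq\delta\leq10^{-3}$, and let $T\geq d$. No algorithm guarantees
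\[
\reg_T(\phi)\leq(\log d)^{1/(500\delta)}\min\left\{\sqrt{c_\phi},\,d^\delta\kappa_0(\phi)\right\}\sqrt T
\]
for all loss sequences and all $\phi\in\calS(d)$. The same holds with $\kappa_\delta(\phi)$ in place of the minimum.
\end{theorem}

At $\delta=\delta_*$, both $d^\delta$ and $(\log d)^{1/\delta}$ equal $\exp(\sqrt{\log d\log\log d})$. The three theorems and Lemma~\ref{lem:compare} then give the following.

\begin{corollary}\label{cor:main}
As $d\to\infty$, the smallest $C_d$ for which some algorithm guarantees $\reg_T(\phi)\leq C_d\,\kappa_0(\phi)\sqrt T$ for all $\phi$ and all $T\geq d$ is
\[
C_d=\exp\left(\Theta\big(\sqrt{\log d\log\log d}\big)\right).
\]
For $T\geq10^4d^8$, the minimax regret of every hereditary class $\Phi$ equals $\sup_{\phi\in\Phi}\kappa_0(\phi)\sqrt T$ up to a factor $d^{o(1)}$. Algorithm~\ref{alg:main} with $\delta=\delta_*$ attains this for all such classes at once.
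\end{corollary}

\begin{remark}[Scope]
When $\kappa_\delta(\phi)^2$ is of order $c_\phi$, as for external and internal regret, the earlier bounds have better logarithmic factors than ours. Theorem~\ref{thm:price} shows that a loss is unavoidable: no algorithm achieves both $O(\sqrt{c_\phi T\log d})$ and $O(d^{0.001}\kappa_0(\phi)\sqrt T)$. Also, Theorem~\ref{thm:lower} needs partial application and not just relabeling, because uniform play has zero regret against every doubly stochastic rule.
\end{remark}

\section{Conclusion}

The packing norm refines the sparsity measure $c_\phi$, is attainable efficiently, and describes the minimax regret of every hereditary class up to a subpolynomial factor. We have not optimized the constants $24$ and $1/500$ in the exponents. We also leave open whether Theorem~\ref{thm:lower} holds for $T$ close to $d$, and how to describe classes that are not hereditary.

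\newpage
\section*{Appendix}
\appendix

The algorithm is specified in Appendix~\ref{app:alg}, and its components are analyzed in Appendix~\ref{app:ingredients}. The three theorems are proved in Appendix~\ref{app:proofs}. Appendix~\ref{app:discussion} completes the comparison with earlier bounds.

\section{Details of the Algorithm}\label{app:alg}

\subsection{Rectangle Oracle}\label{app:oracle}

A \emph{level} is a number $2^{-k}\in[1/d,1]$ with $k$ an integer, so there are at most $q$ levels. The level of expert $i$, written $\bar p_i$, is the smallest level that is at least $p_i$. For each level $a$,
\begin{equation}\label{eq:levelsize}
|\{i:\bar p_i=a\}|\leq2/a .
\end{equation}
Indeed, the lowest level has $2/a>d$, and at any other level $\bar p_i=a$ implies $p_i>a/2$. Define
\[
L(a,\theta):=\{i:\bar p_i=a,\ u_i\geq\theta\},\qquad V_a:=\sum_{i:\bar p_i=a}\psi_iu_i^2,\qquad\gamma:=\frac{\log\Gamma}{\log d}.
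\]
The oracle performs three steps in $O(d^2)$ time.
\begin{enumerate}
\item Choose a level $a$ maximizing $a^\gamma V_a$.
\item Choose $\theta\in\{u_i:\bar p_i=a\}$ maximizing $\theta^2\psi(L(a,\theta))$. Set $U:=L(a,\theta)$ and $\beta:=128q^2/\theta$.
\item For each level $b$, let $E_b$ be the set of edges $(i,j)$ with $\bar p_i=b$, $j\in U$ and $u_{i,j}\geq1/\beta$. Choose $b$ maximizing $f(E_b)$, and set $S:=L(b,1/\beta)$.
\end{enumerate}
It returns $(S,U,b,\beta)$. Observe that $E_b\subset S\times U$. The sets $S$ and $U$ may intersect.

\subsection{Pseudocode}

\begin{algorithm}[H]
\caption{LEA with repaired budgets.\label{alg:main}}
\begin{algorithmic}[1]
\REQUIRE $\delta\in(0,1]$. The other parameters are given by Eq.~\eqref{eq:params}.
\FOR{$n=d,2d,4d,\ldots$}
\STATE Set all slacks $g_{i,j}$ and all weights $w_i$ to $1/d$.
\WHILE{fewer than $n$ rounds have been played in this epoch}
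\STATE Compute the quantities in Eq.~\eqref{eq:potential}, the stationary distribution $p$, and the quantities in Eq.~\eqref{eq:flow}.
\IF{$\sum_i\psi_{i,j}>4q^2\psi_j$ for some $j$}
\STATE Double $w_j$ for one such $j$.
\ELSIF{$V>\Gamma^2$}
\STATE Obtain $(S,U,b,\beta)$ from the rectangle oracle.
\STATE Add $b\beta$ to $g_{i,j}$ for each edge in $S\times U$. Multiply $w_i$ by $1+\lambda$ for each $i\in S\cup U$.
\ELSE
\STATE Play $p_t=p$ in the next round $t$, and observe $l_t$.
\STATE Subtract $\eta p_i(l_{t,i}-l_{t,j})$ from $g_{i,j}$ for each edge $(i,j)$.
\ENDIF
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Details of the Technical Ingredients}\label{app:ingredients}

\subsection{The Packing Norm}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
(a) Each density is a linear function of the off-diagonal entries with nonnegative coefficients, and the admissible families are invariant under permutations. This gives subadditivity and monotonicity. Comparing denominators gives $\rho_0\leq\rho_\delta\leq d^\delta\rho_0$.

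(b) The denominator of $\rho_\delta(\phi;S,U)$ is at least $|S|$. Hence the density is at most $1$, and also at most $\sum_{j\in U}\max_{i\neq j}\phi_{i,j}$. Multiplying these two bounds and summing over the disjoint sets $U_k$ gives $\kappa_\delta^2\leq\mu$. Next, $\mu(\phi)\leq\sum_{i\neq j}\phi_{i,j}\leq d-d^\self_\phi$.

That the column maxima sum to at most the rank is a known dimension bound on information storability \citep[see][]{mk18}. Here is a short proof. Let the $j$-th row of a matrix $P$ be a row of $\phi$ whose $j$-th entry is largest. Then $P$ is stochastic and $\rank(P)\leq\rank(\phi)$. So $P$ has at most $\rank(\phi)$ nonzero eigenvalues, each of modulus at most $1$, and $\mu(\phi)\leq\operatorname{tr}P\leq\rank(\phi)$. Finally, $\phi$ has at most $d-d^\unif_\phi+1$ distinct rows, which bounds its rank.

(c) By Cauchy--Schwarz, $\rho_0(\phi;S_k,U_k)^2\leq\sum_{i\in S_k,j\in U_k}\phi_{i,j}^2$. Sum over $k$.
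\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Keep each index $r$ with probability $1/(4D)$, and color each expert red or blue with equal probability, all independently. For a kept $r$, let $S_r'$ consist of the red experts of $S_r$ that belong to no other kept pair. Define $U_r'$ in the same way from the blue experts of $U_r$. All these sets are pairwise disjoint.

Condition on $r$ being kept, and fix an edge $(i,j)\in S_r\times U_r$. At most $2D$ other pairs contain $i$ or $j$, so with probability at least $1/2$ none of them is kept. Independently, $i$ is red and $j$ is blue with probability $1/4$. The edge thus lies in $S'_r\times U'_r$ with probability at least $1/8$.

Passing to subsets cannot increase the denominator of a density. Hence the conditional mean of $\rho_\delta(\phi;S'_r,U'_r)$ is at least $\rho_\delta(\phi;S_r,U_r)/8$. By Jensen's inequality,
\[
\kappa_\delta(\phi)^2\geq\E\sum_{r\text{ kept}}\rho_\delta(\phi;S_r',U_r')^2\geq\frac1{4D\cdot64}\sum_r\rho_\delta(\phi;S_r,U_r)^2.\qedhere
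\]
\end{proof}

\subsection{The Barrier Potential}

Call a state \emph{valid} if all slacks are positive, all weights are at least $1/d$, and $\Psi\leq4$. In a valid state,
\begin{equation}\label{eq:range}
1/d\leq w_i\leq\psi_i\leq4\qquad\text{for all }i.
\end{equation}
Suppose each term $g_{i,j}^{-q}/w_j$ of $Z_i$ is multiplied by some $s_{i,j}>0$, while $w_i$ stays fixed. By concavity of $z\mapsto z^{1/q^2}$, the new value $\psi_i'$ satisfies
\begin{equation}\label{eq:concave}
\psi_i'-\psi_i\leq\frac1{q^2}\sum_{j\neq i}\psi_{i,j}(s_{i,j}-1).
\end{equation}

\begin{lemma}[One round]\label{lem:play}
Suppose the state is valid, $V\leq\Gamma^2$ and $\max_iu_i\leq\Gamma\sqrt n$. After playing $p$ against any loss vector $l\in[-1,1]^d$, the slacks are positive and $\Psi$ has increased by at most $1/n$.
\end{lemma}

\begin{proof}
The slack $g_{i,j}$ is multiplied by $1-y_{i,j}$, where $y_{i,j}:=\eta u_{i,j}(l_i-l_j)$. Since $|y_{i,j}|\leq2\eta u_i\leq1/(4q)$, it stays positive. For $|y|\leq1/(4q)$ and $q\geq2$, the second derivative of $(1-y)^{-q}$ is at most $\frac32q^2(1-\frac1{4q})^{-2q}\leq3q^2$. Thus $(1-y)^{-q}\leq1+qy+2q^2y^2$. By Eq.~\eqref{eq:concave}, the increase of $\Psi$ is at most
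\[
\frac\eta q\sum_{i\neq j}f_{i,j}(l_i-l_j)+2\sum_{i\neq j}\psi_{i,j}y_{i,j}^2 .
\]
The first sum vanishes because $f$ is a circulation. The second term is at most $8\eta^2V\leq1/n$.
\end{proof}

The large exponent $q$ concentrates each row on edges whose slack is nearly minimal. Consequently, a large $u_i$ forces a large flow through $i$.

\begin{lemma}\label{lem:row}
In a valid state, $u_i\geq8$ implies $\sum_jf_{i,j}\geq\psi_iu_i/16$.
\end{lemma}

\begin{proof}
Let $x:=\max_j1/g_{i,j}\geq u_i\geq8$. By Eq.~\eqref{eq:range}, $Z_i\geq x^q/4$. The constant term of $Z_i$ and the terms with $1/g_{i,j}<x/8$ add up to at most $d^2(x/8)^q$. As $d\leq2^{q-1}$, their share of $Z_i$ is at most $4d^28^{-q}\leq2^{-q}\leq1/2$. The remaining edges therefore have total $\psi_{i,j}$ at least $\psi_i/2$, and each has $u_{i,j}\geq u_i/8$.
\end{proof}

\subsection{Repairs}

The next lemma is the central step. Part (i) says that the new budget is cheap for the comparator. Parts (ii) and (iii) say that it pays for the increase of the weights.

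\begin{lemma}[Rectangle oracle]\label{lem:oracle}
Suppose the state is valid, $\sum_i\psi_{i,j}\leq4q^2\psi_j$ for all $j$, and $V>\Gamma^2$. Then the output of the oracle satisfies
\[
\text{(i)}\ \max\{|S|,d^{-\delta}|U|\}\leq2/b,\qquad
\text{(ii)}\ \psi(S\cup U)\leq V\beta^2,\qquad
\text{(iii)}\ \psi(E_b)\geq4q^2\lambda V\beta^2 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: $U$ accounts for a large part of $V$.} Any two levels have ratio at most $d$, and $d^\gamma=\Gamma$. The choice of $a$ therefore gives
\begin{equation}\label{eq:Va}
V\leq q\Gamma V_a .
\end{equation}
Let $W:=\theta^2\psi(U)$. List the experts of level $a$ by decreasing $u_i$, and let $s_k$ be the sum of $\psi_i$ over the first $k$ of them, with $s_0=0$. By the choice of $\theta$, the $k$-th expert has $u_i^2\leq W/s_k$. Since $1/d\leq s_k\leq4$ for $k\geq1$,
\begin{equation}\label{eq:W}
V_a\leq W\sum_k\frac{s_k-s_{k-1}}{s_k}\leq W(1+\log(4d))\leq2qW .
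\end{equation}
Hence $W\geq V/(2q^2\Gamma)>256$. As $\psi(U)\leq4$, we obtain $\theta>8$.

\textbf{Step 2: $E_b$ carries a large flow.} Since $f$ is a circulation, Lemma~\ref{lem:row} shows that the edges ending in $U$ carry flow at least $\theta\psi(U)/16$. Those with $u_{i,j}<1/\beta$ carry at most
\[
\frac1\beta\sum_{j\in U}\sum_i\psi_{i,j}\leq\frac{4q^2\psi(U)}\beta=\frac{\theta\psi(U)}{32}.
\]
The other edges ending in $U$ thus carry at least $\theta\psi(U)/32$, and they are split among at most $q$ levels. By the choice of $b$ and Eq.~\eqref{eq:W},
\begin{equation}\label{eq:fE}
f(E_b)\geq\frac{\theta\psi(U)}{32q}=\frac{\beta W}{2^{12}q^3}\geq\frac{\beta V_a}{2^{13}q^4}.
\end{equation}

\textbf{Step 3: the source level is not too heavy.} On $E_b$ we have $u_{i,j}\leq\beta u_{i,j}^2\leq\beta u_i^2$, so $f(E_b)\leq\beta V_b$. Together with Eq.~\eqref{eq:fE} and the choice of $a$, this gives
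\[
(b/a)^\gamma\leq V_a/V_b\leq2^{13}q^4\leq(10q)^4=d^{\gamma\delta}.
\]
Thus $b\leq d^\delta a$. By Eq.~\eqref{eq:levelsize}, $|S|\leq2/b$ and $d^{-\delta}|U|\leq2/(d^\delta a)\leq2/b$. This is (i).

\textbf{Step 4: the remaining claims.} Every $i\in S\cup U$ has $u_i\geq1/\beta$, which gives (ii). By Cauchy--Schwarz, $f(E_b)^2\leq\psi(E_b)V$. Eqs.~\eqref{eq:Va} and \eqref{eq:fE} then yield
\[
\psi(E_b)\geq\frac{V\beta^2}{2^{26}q^{10}\Gamma^2}.
\]
Since $\Gamma^3\geq2^{28}q^{12}$ and $\lambda=\Gamma^{-5}$, this proves (iii).
\end{proof}

\begin{lemma}[Progress]\label{lem:progress}
From a valid state, a column repair lowers $\Psi$ by at least $1/d$. A rectangle repair lowers $\Psi$ by at least $\max\{\Gamma^{-3}\beta^2,\lambda/d\}$.
\end{lemma}

\begin{proof}
Doubling $w_j$ doubles $\psi_j$, because $Z_j$ does not involve $w_j$. By Eq.~\eqref{eq:concave}, the other rows lose at least $\sum_i\psi_{i,j}/(2q^2)>2\psi_j$. The net decrease is at least $\psi_j\geq1/d$.

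In a rectangle repair, first raise the slacks. An edge of $E_b$ has $g_{i,j}=p_i/u_{i,j}\leq b\beta$, so its slack at least doubles and its term in $Z_i$ at least halves. No $\psi_i$ increases. By Eq.~\eqref{eq:concave} and Lemma~\ref{lem:oracle}(iii), $\Psi$ falls by at least $\psi(E_b)/(2q^2)\geq2\lambda V\beta^2$.

Now raise the weights. No $Z_i$ increases, so Lemma~\ref{lem:oracle}(ii) shows that $\Psi$ grows by at most $\lambda V\beta^2$. The net decrease is at least $\lambda V\beta^2$. Finally, $V>\Gamma^2$ and $V\beta^2\geq\psi(U)\geq1/d$.
\end{proof}

\section{Proof of Main Results}\label{app:proofs}

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: the state stays valid.} Fix an epoch of length $n\geq d$. Initially $Z_i\leq d^{q+2}$, so $\Psi\leq2^{(q-1)(q+2)/q^2}\leq2^{9/8}<3$. Repairs lower $\Psi$ by Lemma~\ref{lem:progress}, and they decrease no slack or weight. When a round is played, $V\leq\Gamma^2$ and $\psi_i\geq1/d$ give $u_i\leq\Gamma\sqrt d\leq\Gamma\sqrt n$, so Lemma~\ref{lem:play} applies. By induction, every state in the epoch is valid, and the repairs lower $\Psi$ by at most $4$ in total.

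In particular, the epoch contains at most $4d\Gamma^5$ repairs. There are $O(\log(2+T/d))$ epochs, so the total number of repairs is $O(T)$ once $T\geq\Gamma^6d$. Each pass through the loop costs $O(d^2+\mathrm{FP}_d)$. This proves the claims on computation.

\textbf{Step 2: the rectangles nearly form a packing.} Index the rectangle repairs of the epoch by $r$, and write $\rho_r:=\rho_\delta(\phi;S_r,U_r)$. Lemma~\ref{lem:progress} gives $\sum_r\beta_r^2\leq4\Gamma^3$. If an expert takes part in $D$ of these repairs, Eq.~\eqref{eq:range} gives
\[
2^{\lambda D}\leq(1+\lambda)^D\leq4d\leq2^{q+1},
\]
so $D\leq2q\Gamma^5$. By Lemma~\ref{lem:round}, $\sum_r\rho_r^2\leq512q\Gamma^5\kappa_\delta(\phi)^2$. The same lemma, applied to the single pair $([1:d],[1:d])$, gives $\frac1d\sum_{i\neq j}\phi_{i,j}\leq16\kappa_\delta(\phi)$.

\textbf{Step 3: charging the budgets.} At any moment of the epoch,
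\[
0<g_{i,j}=\frac1d+\sum_rb_r\beta_r\mathbf 1[i\in S_r,\ j\in U_r]-\eta R_{i,j}.
\]
Multiply by $\phi_{i,j}$ and sum over edges. By Lemma~\ref{lem:oracle}(i), Cauchy--Schwarz and Step 2,
\[
\eta\sum_{i\neq j}\phi_{i,j}R_{i,j}\leq16\kappa_\delta(\phi)+2\sum_r\beta_r\rho_r\leq\left(16+2\sqrt{2048q}\,\Gamma^4\right)\kappa_\delta(\phi)\leq128\sqrt q\,\Gamma^4\kappa_\delta(\phi).
\]
By Eq.~\eqref{eq:pairwise}, the regret on any prefix of the epoch is at most $2^{10}q^{3/2}\Gamma^5\kappa_\delta(\phi)\sqrt n\leq\frac14\Gamma^6\kappa_\delta(\phi)\sqrt n$.

The last epoch has length at most $T+d$, so the values $\sqrt n$ sum to at most $4\sqrt{T+d}$. Since $\Gamma^6=(10q)^{24/\delta}$, the theorem follows.
\end{proof}

\subsection{Lower Bound for Every Rule}

Both lower bounds use a standard moment estimate. From now on, $\sigma_1,\sigma_2,\ldots$ are independent uniform signs.

\begin{lemma}\label{lem:moment}
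Let $a_t\in[0,1]$ be a function of $\sigma_1,\ldots,\sigma_{t-1}$, and suppose $\E\sum_{t=1}^na_t\geq\alpha n$ with $\alpha>0$. Then $X:=\sum_{t=1}^na_t\sigma_t$ satisfies $\E|X|\geq\alpha^3\sqrt{n/3}$.
\end{lemma}

\begin{proof}
We have $\E X^2=\E\sum_ta_t^2\geq\alpha^2n$. The $t$-th summand raises the fourth moment by at most $6(t-1)+1$, so $\E X^4\leq3n^2$. H\"older's inequality gives $\E|X|\geq(\E X^2)^{3/2}/(\E X^4)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $\kappa:=\kappa_0(\phi)>0$, as otherwise $\phi$ is the identity and the claim is trivial. Let $(S_k,U_k)_k$ be a family of nonempty sets attaining $\kappa$, with densities $\rho_k$.

\textbf{Step 1: we may assume that pairwise regrets are bounded.} Let $a:=\max_{i\neq j}\phi_{i,j}$. Then $\kappa\leq\sum_k\rho_k\leq a\sum_k|S_k|\leq ad$. Suppose some loss sequence makes some $R_{i,j}$ reach $d\sqrt T$ within $T$ rounds. Continue it with zero losses. The rule that moves a fraction $a$ from $i$ to $j$, and does nothing else, is a sub-rule of $\phi$ with regret at least $\kappa\sqrt T$. We may therefore assume that
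\begin{equation}\label{eq:bounded}
R_{i,j}\leq d\sqrt T\quad\text{for all edges, all times up to $T$ and all loss sequences.}
\end{equation}

\textbf{Step 2: the adversary.} There are at most $d/2$ pairs. After discarding those with $\rho_k^2<\kappa^2/d$, we still have $\sum_k\rho_k^2\geq\kappa^2/2$. For each remaining pair, form the block $C_k:=S_k\cup U_k$ and split it into parts $C_k^+,C_k^-$, each of size at least $|C_k|/3$. Phase $k$ lasts
\[
T_k:=\left\lfloor\frac{T\rho_k^2}{\kappa^2}\right\rfloor\geq\frac{T\rho_k^2}{2\kappa^2}\geq\frac T{2d}
\]
rounds. In round $t$ of phase $k$, the experts of $C_k^\pm$ have loss $\pm\sigma_t$, those of earlier blocks have loss $1$, and all others have loss $\varepsilon:=1/(16d)$. Rounds after the last phase have zero loss.

\textbf{Step 3: the learner must play the active block.} Fix $k$ and $j\in C_k$. Let $m_i$ be the expected total mass placed on $i$ during phase $k$, and evaluate $R_{i,j}$ at the end of that phase. The conditional mean loss of $j$ is $\varepsilon$ before the phase and $0$ during it.
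\begin{itemize}
\item If $i\notin C_1\cup\cdots\cup C_k$, then $\E R_{i,j}=\varepsilon m_i$. By Eq.~\eqref{eq:bounded}, $m_i\leq16d^2\sqrt T$.
\item If $i$ is in an earlier block, its conditional mean loss is always nonnegative and equals $1$ in phase $k$. So $\E R_{i,j}\geq m_i-\varepsilon\E\sum_{t\leq T}p_{t,i}$, and $m_i\leq d\sqrt T+\varepsilon\E\sum_{t\leq T}p_{t,i}$.
\end{itemize}
Summing over $i\notin C_k$ and using $\sqrt T\geq100d^4$,
\[
\sum_{i\notin C_k}m_i\leq16d^3\sqrt T+\frac T{16d}\leq\frac T{4d}\leq\frac{T_k}2.
\]

\textbf{Step 4: regret inside a block.} Now evaluate $R$ at time $T$. Two experts of $C_k$ have equal losses outside phase $k$. Let $X^\pm:=\sum_tp_t(C_k^\pm)\sigma_t$, summed over phase $k$. Then
\[
\sum_{i\in C_k^+}R_{i,j}=2X^+\ \text{ for }j\in C_k^-,\qquad\sum_{i\in C_k^-}R_{i,j}=-2X^-\ \text{ for }j\in C_k^+ .
\]
Both $X^\pm$ have mean zero. By Step 3 and Lemma~\ref{lem:moment} with $\alpha=1/2$,
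\[
\E\sum_{i,j\in C_k}(R_{i,j})_+\geq\frac{|C_k|}3\left(\E|X^+|+\E|X^-|\right)\geq\frac{|C_k|}3\,\E|X^++X^-|\geq\frac{|C_k|\sqrt{T_k}}{42}.
\]

\textbf{Step 5: the sub-rule.} Let $\pi$ permute each block uniformly, independently of the signs, and fix all other experts. Define $\phi'\preceq\phi$ by $\phi'_{i,j}:=\phi_{\pi(i),\pi(j)}\mathbf 1[R_{i,j}>0]$ on edges, with the remaining mass on the diagonal. For distinct $i,j\in C_k$,
\[
\E\,\phi_{\pi(i),\pi(j)}\geq\frac{\rho_k\max\{|S_k|,|U_k|\}}{|C_k|^2}\geq\frac{\rho_k}{2|C_k|}.
\]
Therefore
\[
\E\,\reg_T(\phi')\geq\frac1{84}\sum_k\rho_k\sqrt{T_k}\geq\frac{\sqrt T}{84\sqrt2\,\kappa}\sum_k\rho_k^2\geq\frac{\kappa\sqrt T}{240}.
\]
Some realization of the signs and of $\pi$ attains this bound.
\end{proof}

\subsection{Necessity of the Overhead}

We construct a random rule $\phi$ and reveal it gradually, so that the stationary distribution of its conditional mean visits the leaves of a tree in turn. The upper part of the tree uses few rows. The lower part multiplies the number of leaves while having a bounded packing norm.

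\begin{proof}[Proof of Theorem~\ref{thm:price}]
\textbf{Step 1: nodes and experts.} Set
\[
h:=\lceil2\delta\log_2d\rceil,\qquad k:=\left\lfloor\frac1{15\delta}\right\rfloor,\qquad K:=\lfloor(\log d)^{1/3}\rfloor,\qquad H:=h+k,\qquad m:=2H .
\]
Then $H=O(\log d)$. Take a rooted tree of depth $H$ in which vertices of depth less than $h$ have two children and all other internal vertices have $K$ children. It has $N:=2^hK^k$ leaves. For an internal vertex $v$ with $J$ children, number the children $0,\ldots,J-1$ and create a \emph{relay} $(v,z)$ for each $z\in[1:m]^{J-1}$. Add two \emph{terminals} $\oplus,\ominus$.

We refer to vertices, relays and terminals as \emph{nodes}. Vertices of depth $s$ form layer $2s$, their relays form layer $2s+1$, and the terminals form layer $2H+1$. There are $\Lambda:=2H+2$ layers, and the number of nodes is at most $2N+Nm^{K-1}+2\leq D:=Nm^K$.

Since $\delta\geq\delta_*$, we have $K^k\leq d^\delta$. For large $d$ we also have $m^K\leq e^{\sqrt{\log d}}\leq d^\delta$. With $2^h\leq2d^{2\delta}$, this gives $D\leq d^{5\delta}$.

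Assign disjoint sets of experts to the nodes. For $s\in[1:2k]$, each node in layer $2h+s$ receives $D^s$ experts. Every other node receives one expert. This uses at most $D^{2k+1}\leq d^{15\delta k}\leq d$ experts, and any that remain are added to one leaf. We identify each node with its set of experts.

\textbf{Step 2: the random rule.} Let $n$ be the largest odd integer not exceeding $T/N$. Since $T\geq d\geq N$, we have $n\geq T/(3N)$. Each leaf gets a phase of $n$ rounds, in lexicographic order, and later rounds have zero loss. For a leaf $x$, let $Y_x$ be the sign of the sum of $\sigma_t$ over its phase. For each internal vertex $v$ with $J$ children, draw an independent uniform $z_v\in[1:m]^{J-1}$.

The rule $\phi$ sends each expert of a node to the uniform distribution on that node's successor, defined as follows.
\begin{itemize}
\item The successor of an internal vertex $v$ is the relay $(v,z_v)$.
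\item The successor of a relay $(v,z)$ is child $s$ of $v$, where $s$ is the length of the longest common prefix of $z$ and $z_v$.
\item The successor of a leaf $x$ is $\oplus$ if $Y_x=1$, and $\ominus$ otherwise.
\item The successor of each terminal is the root.
\end{itemize}

\textbf{Step 3: the adversary.} For $s\geq1$, the $s$-th coordinate of $z_v$ is exposed just before the first phase below child $s$ of $v$. Let $\calF_t$ be generated by the coordinates exposed before round $t$ and by $\sigma_1,\ldots,\sigma_{t-1}$. During the phases, put
\[
\bar\phi_t:=\E[\phi\mid\calF_t],\qquad\xi_t:=p_t-\bar\phi_t(p_t),\qquad l_t:=\tfrac12\operatorname{sign}(\xi_t)+\tfrac12\sigma_t\big(e^{(\ominus)}-e^{(\oplus)}\big),
\]
with the sign taken entrywise. Then $l_t\in[-1,1]^d$, and $p_t$ is $\calF_t$-measurable by induction.

Let $t$ lie in the phase of leaf $x$. We have $\phi(p_t)_\oplus-\phi(p_t)_\ominus=\sum_{x'}p_t(x')Y_{x'}$, summed over leaves, and only $Y_x$ depends on $\sigma_t$. Hence
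\begin{equation}\label{eq:oneround}
\E\left[\langle p_t-\phi(p_t),l_t\rangle\mid\calF_t\right]=\tfrac12\|\xi_t\|_1+\tfrac12\,\omega_t\,p_t(x),\qquad\omega_t:=\E[\sigma_tY_x\mid\calF_t].
\end{equation}
Here $\omega_t\in[0,1]$, because $Y_x$ is nondecreasing in $\sigma_t$.

\textbf{Step 4: nearly stationary decisions reach the active leaf.} Let $v$ be an ancestor of $x$, with $x$ at or below its child $s$. Exactly $s$ coordinates of $z_v$ have been exposed. The matrix $\bar\phi_t$ sends $v$ only to relays that agree with these coordinates. It sends each such relay to child $s$ with probability at least $1-1/m$. So the Markov chain $\bar\phi_t$, started at the root, is in $x$ after $2H$ steps with probability at least $1-H/m=1/2$.

Let $p^{(s)}$ and $\xi^{(s)}$ be the restrictions of $p_t$ and $\xi_t$ to layer $s$. For $s\geq1$ we have $p^{(s)}=\bar\phi_t(p^{(s-1)})+\xi^{(s)}$. Since $\bar\phi_t$ does not expand the $\ell_1$ norm,
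\[
\big\|p^{(s)}-\bar\phi_t^{\,s}(p^{(0)})\big\|_1\leq\|\xi_t\|_1 .
\]
Every layer therefore has mass at most $p_t(\mathrm{root})+\|\xi_t\|_1$, so $p_t(\mathrm{root})\geq1/\Lambda-\|\xi_t\|_1$. Taking $s=2H$,
\[
p_t(x)\geq\tfrac12p_t(\mathrm{root})-\|\xi_t\|_1\geq\frac1{2\Lambda}-\frac32\|\xi_t\|_1 .
\]
Thus $\|\xi_t\|_1+p_t(x)\geq1/(3\Lambda)$, and the expectation in Eq.~\eqref{eq:oneround} is at least $\omega_t/(6\Lambda)$. Over one phase, $\E\sum_t\omega_t=\E|\sum_t\sigma_t|\geq\sqrt{n/3}$ by Lemma~\ref{lem:moment}. Summing over the phases,
\begin{equation}\label{eq:treeregret}
\E\,\reg_T(\phi)\geq\frac{N\sqrt{n/3}}{6\Lambda}\geq\frac{\sqrt{NT}}{18\Lambda}.
\end{equation}

\textbf{Step 5: splitting the rule.} Let $\phi'$ agree with $\phi$ on the rows in layers $0,\ldots,2h-1$, and let $\phi''$ agree with $\phi$ on all other rows. Each is the identity elsewhere. By Eq.~\eqref{eq:pairwise}, $\reg_T(\phi)=\reg_T(\phi')+\reg_T(\phi'')$. Counting modified rows gives $c_{\phi'}\leq(m+1)2^h$.

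For $\phi''$, a node $A$ in layers $2h,\ldots,2H-1$ with successor $B$ contributes $|A|/|B|\leq1/D$ to the sum of squared off-diagonal entries. There are at most $D$ such nodes, so these rows have $\kappa_0\leq1$ by Lemma~\ref{lem:compare}(c). The rows in the last two layers use only three columns, so they have $\kappa_0\leq\sqrt3$ by Lemma~\ref{lem:compare}(b). By subadditivity, $\kappa_0(\phi'')\leq3$, and hence $d^\delta\kappa_0(\phi'')\leq3\cdot2^{h/2}$.

Suppose the algorithm has regret at most $G\min\{\sqrt{c_\phi},d^\delta\kappa_0(\phi)\}\sqrt T$ against every rule. Applying this to $\phi'$ and $\phi''$ gives $\reg_T(\phi)\leq G(\sqrt{m+1}+3)2^{h/2}\sqrt T$ in every realization. Compare with Eq.~\eqref{eq:treeregret}. For large $d$ we have $K\geq(\log d)^{1/4}$, and also $k\geq1/(30\delta)$. Therefore
\[
G\geq\frac{K^{k/2}}{18\Lambda(\sqrt{m+1}+3)}\geq(\log d)^{1/(240\delta)-2}>(\log d)^{1/(500\delta)},
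\]
where the last step uses $\delta\leq10^{-3}$. The statement for $\kappa_\delta$ follows from Lemma~\ref{lem:compare}(a) and (b).
\end{proof}

\section{Discussion}\label{app:discussion}

\paragraph{A full-rank rule with bounded packing norm} Let $s$ be a prime power, and let the $d=2(s^2+s+1)$ experts be the points and lines of a projective plane of order $s$. Let $\phi$ move each expert to a uniformly random one of its $s+1$ neighbors in the incidence graph. The incidence matrix $M$ satisfies $MM^\top=sI+\mathbf 1\mathbf 1^\top$. Hence $\phi$ has full rank and $c_\phi=d$. Also, $\mu(\phi)=\sum_{i\neq j}\phi_{i,j}^2=d/(s+1)=\Theta(\sqrt d)$.

We bound $\kappa_0(\phi)$ by the counting argument of \citet{kst54}. Fix disjoint $S,U$, put $\nu:=\max\{|S|,|U|\}$, and let $x_j$ be the number of neighbors of $j$ in $S$. Two distinct vertices have at most one common neighbor, so $\sum_{j\in U}(x_j-1)_+^2\leq\sum_{j\in U}x_j(x_j-1)\leq\nu^2$. By Cauchy--Schwarz, $\sum_{j\in U}x_j\leq2\nu^{3/2}$, and thus $\rho_0(\phi;S,U)^2\leq4\nu/(s+1)^2$. Summing over a disjoint family,
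\[
\kappa_0(\phi)^2\leq\frac{4d}{(s+1)^2}\leq8 .
\]
So Algorithm~\ref{alg:main} with $\delta=\delta_*$ has regret $d^{o(1)}\sqrt T$ against $\phi$, for $T\geq d$.

Now write $\phi$ as any mixture of deterministic rules. Each rule in the mixture follows edges of the graph, so it has no fixed point and at most $s+1$ preimages per expert. Hence the convex extension of $c_\phi$ is at least $d-s$, and the bound of \citet{hllz25} is of order $\sqrt{dT\log d}$. Moreover, the $d$ edges of each such rule touch every expert at most $s+2$ times, so they contain a matching of size at least $d/(2s+4)$. Each of these rules therefore has $\kappa_0=\Omega(d^{1/4})$. By Theorem~\ref{thm:lower}, averaging any $\preceq$-monotone guarantee over deterministic rules cannot go below order $d^{1/4}\sqrt T$ for this $\phi$ at long horizons.

\paragraph{Short horizons} Theorem~\ref{thm:main} contains $T+d$, as does the bound of \citet{lsz25}, whereas the bound of \citet{hllz25} does not. A variant of our algorithm matches the latter up to logarithmic factors for $T<d$ as well.

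Use epochs of lengths $n=1,2,4,\ldots$, and add a third repair, tested after the other two. If $u_j=\max_iu_i>\Gamma\sqrt n$, put $\beta:=128q^2/u_j$, add $\beta p_i$ to $g_{i,j}$ for all $i\neq j$, and multiply $w_j$ by $1+1/(128q^2)$. The hypotheses of Lemma~\ref{lem:play} then hold whenever a round is played.

Let $E$ be the set of edges $(i,j)$ into this $j$ with $u_{i,j}\geq1/\beta$. The argument in Step 2 of Lemma~\ref{lem:oracle}, with $U=\{j\}$ and $\theta=u_j$, gives $f(E)\geq u_j\psi_j/32$. Since $u_{i,j}\leq u_j$, we get $\psi(E)\geq\psi_j/32$. The slacks on $E$ at least double, which lowers $\Psi$ by at least $\psi_j/(64q^2)$, and the weight increase costs at most half of this amount. So the new repair also lowers $\Psi$, and the earlier accounting of the initial budget and the rectangle repairs is unchanged.

By Eq.~\eqref{eq:range}, each $j$ receives at most $256q^3$ new repairs per epoch. Each adds at most $(\beta/\eta)\max_{i\neq j}\phi_{i,j}\leq2^{10}q^3\max_{i\neq j}\phi_{i,j}$ to the regret bound. They occur only in the at most $q$ epochs with $n<d$, because $V\leq\Gamma^2$ implies $u_j\leq\Gamma\sqrt d$. The values $\sqrt n$ now sum to at most $4\sqrt T$. Altogether, for all $T\geq1$,
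\[
\reg_T(\phi)\leq\Gamma^6\kappa_\delta(\phi)\sqrt T+2^{18}q^7\mu(\phi).
\]
If $\mu(\phi)\leq T$, then $\mu(\phi)\leq\sqrt{c_\phi T}$ by Lemma~\ref{lem:compare}(b). Otherwise $\reg_T(\phi)\leq2T\leq2\sqrt{c_\phi T}$. The variant therefore also satisfies $\reg_T(\phi)\leq2\Gamma^6\sqrt{c_\phi T}$ at every horizon.

\end{document}
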